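# Attainability of the Efficiency Bound for Causal Effects on Latent Outcomes: A Fourth-Power Criterion

Claude

*Autonomous unpublished manuscript*

**Abstract.** When can an experiment collect the precision that auxiliary measurements of a latent outcome promise? Fu and Green (2026) derive the efficiency bound implied by nonparametric measurement bridges. They attain it with categorical measurements, and otherwise under an assumed rate of convergence. We show that attainability is governed by whether the weights defining two smoothness classes, one for the bridges and one for the variance-reducing corrections, have summable fourth powers. If both do, we construct an efficient estimator. It requires a bounded density condition, a fourth moment, unique bridges and a known bound on the norm of an optimal correction. It requires no source condition and no limit on ill-posedness. If either does not, then in designs where the auxiliary measurements instrument one another, every estimator fails to improve on the difference in means at a generic member of a family of latent-variable models. This happens even with analytic densities and an arbitrarily large promised gain. For three measurements the criterion is therefore necessary and sufficient. In Sobolev classes on $d$ dimensions, the bridge and the correction each need more than $d/4$ derivatives, and neither can compensate for the other.

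## 1 Introduction

Experiments on attitudes, beliefs and skills usually record several indicators of one latent outcome. Fu and Green (2026) show how to use them without changing the estimand. One indicator serves as a benchmark and fixes the scale. Each of the others is mapped to that scale by a bridge function, which solves a nonparametric instrumental variables (NPIV) equation. The difference in benchmark means already estimates the target, so the case for using the other indicators rests on precision. Fu and Green compute the available precision in the form of a semiparametric efficiency bound.

A bound need not be attainable. For continuous measurements, the efficiency theorem of Fu and Green assumes that a bias term is $o_p(n^{-1/2})$. That term pairs the estimation errors of two ill-posed problems, one for the bridge and one for a function of the instruments that we call the correction. Both errors can vanish arbitrarily slowly, even for very smooth functions. The question is then which assumptions make the promised gain real.

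This paper answers the question for smoothness classes defined by weighted orthogonal series. Let $\alpha_k$ be the weights for the bridges and $\beta_k$ those for the corrections. The criterion is
$$
\sum_k\alpha_k^4<\infty\quad\text{and}\quad\sum_k\beta_k^4<\infty. \tag{1}
$$

Our first result is that (1) is sufficient. Assume a bounded density condition, a fourth moment and unique bridges. We estimate the bias term with error $o_p(n^{-1/2})$ and subtract it. The resulting estimator has the smallest variance achievable by corrections of norm at most $R$, where the researcher chooses $R$. It is asymptotically no worse than the benchmark, and it is efficient whenever an optimal correction has norm at most $R$. The inverse problems may be arbitrarily ill-posed, the density need not be continuous, and the classes need not be Donsker.

Our second result is that the entire gain can disappear when (1) fails. We consider designs with at least three measurements, in which each auxiliary measurement is instrumented by treatment and the others. Within a family of latent-variable models with conditionally independent, complete measurements, any given estimator improves on the benchmark only on a set of first category. The densities can be analytic, one of the two classes can be as smooth as desired, and the bound can be an arbitrarily small fraction of the benchmark variance. With three measurements, the two results show that (1) is necessary and sufficient for efficient estimation.

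**Related Literature.** The bound we study is that of Fu and Green (2026), which builds on Ai and Chen (2003), Severini and Tripathi (2012) and Chen and Santos (2018). Chen and Santos link efficiency gains to local overidentification at a given law. We ask whether one procedure can realize those gains throughout a model. Bennett et al. (2023, 2026) obtain root-$n$ inference for NPIV functionals under source conditions, which tie the unknown functions to the spectrum of the unknown operator. Condition (1) does not involve that operator. Guo et al. (2026) study influence-function estimators for hidden outcomes and derive their robustness properties for outcomes with finite support. We know of no earlier necessary and sufficient condition for attaining the bound in the bridge model.

Ritov and Bickel (1990) showed that information bounds can be unattainable. A quarter of a derivative is a familiar threshold for quadratic functionals (Bickel and Ritov, 1988). For doubly robust functionals without endogeneity, the threshold $d/4$ concerns the average smoothness of two nuisance functions (Robins et al., 2009). Here it concerns the minimum. Our lower bound uses random-sign mixtures (Ingster and Suslina, 2003), and its mechanism is related to many weak instruments (Mikusheva and Sun, 2022).

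The upper bound draws on three further ideas. Independent estimates of one matrix appear in split-sample IV (Angrist and Krueger, 1995), and Chen, Cheng and Fan (2021) study the benefits of asymmetric noise. Determinants of Poisson sums of rank-one matrices are unbiased (Dereziński, Liang and Mahoney, 2020). A random matrix can be controlled through the tightness of its characteristic polynomial (Bordenave, Chafaï and García-Zelada, 2022). Our contribution at this step is a dimension-free second-moment bound governed by (1).

## 2 Framework

We observe $n$ independent copies of $O=(Z,Y_1,\dots,Y_J)$, with $J$ fixed. Treatment $Z$ is binary and randomized with known probability $\pi\in(0,1)$. The benchmark $Y_1$ has conditional mean $\eta$ given the latent outcome $\eta$ and treatment. With $a(Z)=(Z-\pi)/\{\pi(1-\pi)\}$, the average latent treatment effect is $\tau=\mathbb E[a(Z)Y_1]$. Write $\mu(z)=\mathbb E[Y_1\mid Z=z]$. The difference in means has influence function and variance
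$$
\psi_{\rm b}=a(Z)\{Y_1-\mu(Z)\},\qquad V_{\rm b}=\mathbb E\psi_{\rm b}^2 .
$$

Each auxiliary measurement $Y_j$, $j\ge2$, has an instrument vector $W_j$ that includes $Z$. Its bridge $\phi_j$ satisfies
$$
\mathbb E[u_j\mid W_j]=0,\qquad u_j=Y_1-\phi_j(Y_j). \tag{2}
$$
A *correction* is a tuple $v=(v_2,\dots,v_J)$ of square-integrable functions $v_j(W_j)$. It is *admissible* if $\mathbb E[v_j(W_j)\mid Y_j]=0$ for all $j$. Define
$$
\psi_v=\psi_{\rm b}+\sum_{j\ge2}u_jv_j(W_j),\qquad V_{\rm eff}=\inf_{v\text{ admissible}}\mathbb E\psi_v^2 . \tag{3}
$$
Fu and Green (2026, Theorem 1) prove, under local regularity conditions, that $V_{\rm eff}$ is the semiparametric efficiency bound. Our proofs use only the definition (3).

**Definition 1 (Smoothness class).** Let $(p_k)$ be a uniformly bounded orthonormal basis of $L^2(\rho)$, where $\rho$ is a known probability measure. For bounded positive weights $\alpha=(\alpha_k)$, let $\mathcal H(\alpha)$ consist of the functions $h=\sum_k\alpha_kx_kp_k$ with $x\in\ell^2$, normed by $\|h\|=\|x\|_{\ell^2}$.

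For each $j$, the researcher chooses a class $\mathcal H_j$ of functions of $Y_j$, with measure $\rho_j$, basis $(p_{jk})$ and weights $(\alpha_{jk})$. The researcher also chooses a class $\mathcal G_j$ of functions of $W_j$, with measure $\rho_j'$, basis $(b_{jk})$ and weights $(\beta_{jk})$. We say that (1) holds if it holds for every $j$. We write $\|\cdot\|_2$ for the $L^2$ norm under the true law.

**Assumption 1 (Bounded design).** We have $\mathbb EY_1^4<\infty$. For some unknown $\kappa<\infty$, every $j$ and every measurable set $B$,
$$
\mathbb E\big[(1+Y_1^2)\mathbf 1\{(Y_j,W_j)\in B\}\big]\le\kappa\,(\rho_j\otimes\rho_j')(B).
$$

For bounded $Y_1$, this says that $(Y_j,W_j)$ has a bounded density. It also covers measurements that are nondegenerate Gaussian within arms, if the reference measures are Cauchy.

**Assumption 2 (Identified bridges).** For each $j$, exactly one $\phi_j\in\mathcal H_j$ satisfies (2).

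Uniqueness follows from the usual completeness condition when $\rho_j$ is equivalent to the law of $Y_j$.

For $R>0$, let
$$
V_R=\inf\Big\{\mathbb E\psi_v^2:\ v\text{ admissible},\ v_j\in\mathcal G_j,\ \|v\|^2:=\sum_j\|v_j\|^2\le R^2\Big\}.
$$
Then $V_{\rm eff}\le V_R\le V_{\rm b}$. The first inequality is an equality when a correction of norm at most $R$ attains (3). Under (1) and Assumptions 1 and 2, the infimum $V_R$ is attained, and all minimizers give the same $\psi_v$ (Appendix A.1). We call it $\psi_R$.

## 3 Illustration: Why Fourth Powers Appear

The following calculation is informal and is not used in the proofs. Suppose we fit $\hat\phi_j$ and $\hat v_j$ and add the sample mean of $\hat v_j(W_j)\{Y_1-\hat\phi_j(Y_j)\}$ to the benchmark estimator. With the fitted functions held fixed, this adds the bias
$$
\Delta_j=\mathbb E\big[\hat v_j(W_j)\{\phi_j(Y_j)-\hat\phi_j(Y_j)\}\big]. \tag{4}
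$$

Imagine that $\hat v_j$ is slightly inadmissible, with $\mathbb E[\hat v_jp_k]=\pm c\alpha_k/\sqrt n$ for $k$ in a large set $I$ and with unknown signs. A bridge error of norm one can then produce the bias $c(\sum_I\alpha_k^4)^{1/2}/\sqrt n$. Each imbalance is observed with noise of order $n^{-1/2}$, so the pattern is undetectable when $c^4\sum_I\alpha_k^4$ is small.

If $\sum_k\alpha_k^4$ diverges, the bias can be large and undetectable at once. The same reasoning applies with bridge and correction exchanged. The next section shows that no further obstacle exists.

## 4 Efficient Estimation

### 4.1 Estimator

Suppose (1) holds, and order each weight sequence decreasingly. Identify functions in $\mathcal H_j$ and $\mathcal G_j$ with their coefficient vectors in $\ell^2$. Write $\mathbf p_j=(\alpha_{jk}p_{jk}(Y_j))_k$ and $\mathbf b_j=(\beta_{jk}b_{jk}(W_j))_k$. Finite sequences are padded with zeros.

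**Step 1: pilot fits.** Set aside $m=\lfloor\sqrt n\rfloor$ observations, with empirical mean $\mathbb P_m$ and arm means $\hat\mu$. Keep the first $K=\lceil\log n\rceil$ coordinates, and put
$$
t=K/\sqrt m+\max_j(\alpha_{j,K+1}+\beta_{j,K+1}),\qquad \tilde A_j=\mathbb P_m[\mathbf b_j\mathbf p_j^\top].
$$
Define
$$
\hat\phi_j=\arg\min_h\ \|\tilde A_jh-\mathbb P_m[\mathbf b_jY_1]\|^2+t\|h\|^2,
$$
$$
\hat v\in\arg\min_{\|v\|\le R}\ \mathbb P_m\Big[a(Z)\{Y_1-\hat\mu(Z)\}+\sum_jv_j\,(Y_1-\hat\phi_j)\Big]^2+\frac1t\sum_j\|\tilde A_j^\top v_j\|^2 .
$$

**Step 2: bias estimates.** Now keep the first $n^2$ coordinates, and let $N=\lfloor n/8\rfloor$. Independently of the data and of each other, draw $N_1,N_2\sim\mathrm{Poisson}(N)$ and $\zeta\sim\mathrm{Uniform}[1,2]$. From the remaining observations take disjoint groups $I_1,\dots,I_4$ of sizes $\min(N_1,2N)$, $\min(N_2,2N)$, $N$ and $N$. Write $\mathbb P^{(l)}=N^{-1}\sum_{i\in I_l}$ and set
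$$
\hat A_{j1}=\mathbb P^{(1)}[\mathbf b_j\mathbf p_j^\top],\quad
\hat A_{j2}=\mathbb P^{(2)}[\mathbf b_j\mathbf p_j^\top],\quad
\hat z_j=\mathbb P^{(3)}[\mathbf p_j\hat v_j],\quad
\hat y_j=\mathbb P^{(4)}[\mathbf b_j(Y_1-\hat\phi_j)].
$$
With $\lambda=\zeta/\sqrt N$, let
$$
\hat\Delta_j=\hat z_j^\top\big(\lambda^2I+\hat A_{j2}^\top\hat A_{j1}\big)^{-1}\hat A_{j2}^\top\hat y_j . \tag{5}
$$
The inverse exists almost surely because $\zeta$ has a continuous distribution.

**Step 3: final estimate.** For each of the $n-m$ observations outside the pilot sample, compute
$$
\hat m_i=\hat\mu(1)-\hat\mu(0)+a(Z_i)\{Y_{i1}-\hat\mu(Z_i)\}+\sum_j\hat v_j(W_{ij})\{Y_{i1}-\hat\phi_j(Y_{ij})\}.
$$
This is the estimating function of Fu and Green. Let $\hat\tau$ be the mean of the $\hat m_i$ minus $\sum_j\hat\Delta_j$. Let $\hat V$ be their sample variance.

### 4.2 Asymptotic linearity and inference

**Proposition 1 (Bias estimation).** Under (1) and Assumptions 1 and 2, $\hat\Delta_j-\Delta_j=o_p(n^{-1/2})$ for each $j$.

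The obvious estimate of $\Delta_j$ is the sample mean of $\hat v_j(Y_1-\hat\phi_j)$. Subtracting it would merely undo the correction. Proposition 1 says that (5) has an error of smaller order.

The two independent matrices in (5) are important. With a single matrix, the product of the sampling error with itself has a mean involving $\sum_k\beta_{jk}^2$, which may be infinite. Independence removes this mean and leaves sums of fourth powers. The sampling error can still exceed $\lambda$ in operator norm, so the proof works with determinants instead of perturbation bounds.

**Theorem 1 (Attainability).** Suppose (1) holds, and fix $R>0$. At every law satisfying Assumptions 1 and 2,
$$
\sqrt n(\hat\tau-\tau)=\frac1{\sqrt n}\sum_{i=1}^n\psi_R(O_i)+o_p(1)\ \overset d\longrightarrow\ N(0,V_R),\qquad\hat V\to_pV_R .
$$
In particular, the asymptotic variance is $V_{\rm eff}$ whenever a correction of norm at most $R$ attains (3).

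If $V_R>0$, Wald intervals have correct pointwise asymptotic coverage. This requires no assumption on the optimal correction. A radius that is too small costs precision but does not affect validity.

The degree of smoothness need not be known either. For the cosine basis on $[0,1]^d$, the Sobolev class of order $s$ has weights of order $(k+1)^{-s/d}$. The weights $(k+1)^{-1/4}/\log(k+2)$ satisfy (1) and define one class that contains every such Sobolev class with $s>d/4$. For $d=1$ it contains all bounded monotone functions, whose cosine coefficients are $O(1/k)$.

## 5 Unattainable Efficiency Gains

### 5.1 Setup

In the *symmetric design*, $J\ge3$, the auxiliary measurements take values in $[0,1]^d$, and $W_j$ consists of $Z$ and all auxiliary measurements except $Y_j$. We use Lebesgue measure and the cosine basis $p_0=1,p_1,\dots$. We take $\mathcal H_j=\mathcal H(\alpha)$. We take $\mathcal G_j$ to be the tensor product of $L^2(P_Z)$ with $J-2$ copies of $\mathcal H(\beta)$. Condition (1) is then a condition on the two sequences $\alpha$ and $\beta$.

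We now describe a family of latent-variable models. The latent state $\xi$ lies in $\Xi=\{-1,1\}^{\mathbb N}$ and has a continuous density $w>0$ with respect to fair coin tossing. Given $\xi$, the variables $Z,Y_1,\dots,Y_J$ are independent, and each auxiliary measurement has density
$$
f(y\mid\xi)=1+\sum_{k\ge1}f_k(\xi)p_k(y)>0,\qquad \sum_kM_k\|f_k\|_\infty<\infty . \tag{6}
$$
The $f_k$ are continuous, and $M_k\ge1$ is any fixed sequence. If $M_k$ grows fast enough, the observed density is real analytic in the auxiliary measurements.

Write $(Th)(\xi)=\int h(y)f(y\mid\xi)\,dy$. The variables $Y_1$ and $Z$ are Bernoulli with conditional means
$$
r=T\phi\in(0,1),\qquad e=Tg\in(0,1),\qquad\text{where }\phi\in\mathcal H(\alpha),\ g\in\mathcal H(\beta).
$$
The constant term of $g$ is determined by $P(Z=1)=\pi$. Thus $\phi$ is a bridge for every auxiliary measurement, and $Z-g(Y_{j'})$ is an admissible choice of $v_j$ for any other auxiliary index $j'$.

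The parameter $\vartheta$ consists of $w$, $(f_k)$, $\phi$ and the nonconstant part of $g$. Give these the supremum norm, the norm in (6) and the two class norms, respectively. The parameter set $\Theta$ is then an open subset of an affine Banach space. A subset is *residual* if it contains a countable intersection of dense open sets. By Baire's theorem, a residual set is dense.

### 5.2 Main result

Call $\ell$ a *loss* if $\ell(x)$ is a bounded, continuous, nonnegative and nondecreasing function of $|x|$. Let $X$ be standard normal.

**Theorem 2 (No gain).** In the symmetric design, suppose $\sum_k\alpha_k^4=\infty$ or $\sum_k\beta_k^4=\infty$. For every sequence of estimators $\hat\tau_n$, possibly randomized, the following statements hold on a residual subset of $\Theta$.

(a) Assumptions 1 and 2 hold. The variables $Z,Y_1,\dots,Y_J$ are independent given the scalar $\eta=r(\xi)$, and $\mathbb E[Y_1\mid\eta]=\mathbb E[\phi(Y_j)\mid\eta]=\eta$. Each auxiliary measurement is complete for $\eta$ in the $L^2$ sense.

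(b) $V_R<V_{\rm b}$ for all $R>0$. If $J=3$, a correction of norm $R(\vartheta)$ attains (3), where $R(\cdot)$ is continuous on $\Theta$.

(c) For every loss $\ell$,
$$
\limsup_{n\to\infty}\mathbb E\,\ell\{\sqrt n(\hat\tau_n-\tau)\}\ \ge\ \mathbb E\,\ell(V_{\rm b}^{1/2}X).
$$

Moreover, there is $R_0<\infty$, independent of the estimator, such that for every $\epsilon>0$ the inequalities $R(\vartheta)\le R_0$ and $V_{R_0}\le\epsilon V_{\rm b}$ hold on a nonempty open subset of $\Theta$.

Part (c) concerns a fixed law that does not change with $n$. It implies $\limsup_n n\,\mathbb E(\hat\tau_n-\tau)^2\ge V_{\rm b}$. It also excludes convergence to a centered normal distribution with variance below $V_{\rm b}$. The estimator may use full knowledge of the family, including conditional independence.

**Corollary 1 (Exact criterion).** Consider the symmetric design with $J=3$, and let $R\ge R_0$. Let $\mathcal P_R$ contain the laws that satisfy Assumptions 1 and 2 and at which a correction of norm at most $R$ attains (3). An estimator satisfying $\sqrt n(\hat\tau_n-\tau)\to_dN(0,V_{\rm eff})$ at every law in $\mathcal P_R$ exists if and only if (1) holds. For Sobolev classes of orders $s$ and $s'$, the condition is $\min(s,s')>d/4$.

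The boundary case $\min(s,s')=d/4$ is unattainable. Taking $\beta_k\equiv1$ leaves the corrections unrestricted. The corollary then shows that analytic densities and analytic bridges are not enough. In particular, no choice of nuisance estimators can satisfy the convergence conditions of Fu and Green (2026, Theorem 2) throughout that class.

## 6 Conclusion

In the bridge model, the attainability of efficiency gains depends on the size of two function classes. Under (1) and our two assumptions, the degree of ill-posedness does not affect whether the bound is reached. When (1) fails, neither completeness nor a smooth density guarantees any gain. A claim of improved precision should therefore state what is assumed about the correction as well as the bridge.

Several limitations remain. Theorem 1 is pointwise, and convergence may be slow when instruments are weak. The sample splits were chosen to simplify the proof, and we have not studied finite-sample performance. We do not treat adaptation to an unknown radius or bridges that are not unique. Necessity is proved for the symmetric design, and its statement in terms of $V_{\rm eff}$ is for $J=3$.

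## References

Ai, C. and Chen, X. (2003). Efficient estimation of models with conditional moment restrictions containing unknown functions. *Econometrica* 71.

Angrist, J. D. and Krueger, A. B. (1995). Split-sample instrumental variables estimates of the return to schooling. *Journal of Business & Economic Statistics* 13.

Bennett, A., Kallus, N., Mao, X., Newey, W., Syrgkanis, V. and Uehara, M. (2023). Source condition double robust inference on functionals of inverse problems. arXiv:2307.13793.

Bennett, A., Kallus, N., Mao, X., Newey, W., Syrgkanis, V. and Uehara, M. (2026). Inference on strongly identified functionals of weakly identified functions. *Journal of the Royal Statistical Society B* 88.

Bickel, P. J. and Ritov, Y. (1988). Estimating integrated squared density derivatives. *Sankhyā A* 50.

Bordenave, C., Chafaï, D. and García-Zelada, D. (2022). Convergence of the spectral radius of a random matrix through its characteristic polynomial. *Probability Theory and Related Fields* 182.

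Chen, X. and Santos, A. (2018). Overidentification in regular models. *Econometrica* 86.

Chen, Y., Cheng, C. and Fan, J. (2021). Asymmetry helps: Eigenvalue and eigenvector analyses of asymmetrically perturbed low-rank matrices. *Annals of Statistics* 49.

Dereziński, M., Liang, F. and Mahoney, M. W. (2020). Exact expressions for double descent and implicit regularization via surrogate random design. *NeurIPS* 33.

Fu, J. and Green, D. P. (2026). Nonparametric identification and estimation of causal effects on latent outcomes. arXiv:2604.08681.

Guo, H., Ghassami, A., Shpitser, I. and Ogburn, E. L. (2026). Proximal causal inference for hidden outcomes. arXiv:2605.09849.

Ingster, Y. I. and Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer.

Last, G. and Penrose, M. D. (2011). Poisson process Fock space representation, chaos expansion and covariance inequalities. *Probability Theory and Related Fields* 150.

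Mikusheva, A. and Sun, L. (2022). Inference with many weak instruments. *Review of Economic Studies* 89.

Ritov, Y. and Bickel, P. J. (1990). Achieving information bounds in non and semiparametric models. *Annals of Statistics* 18.

Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. *Electronic Journal of Statistics* 3.

Severini, T. A. and Tripathi, G. (2012). Efficiency bounds for estimating linear functionals of nonparametric regression models with endogenous regressors. *Journal of Econometrics* 170.

# Supplementary Information

## A Proofs for Efficient Estimation

### A.1 Notation and function spaces

We omit $j$ when one bridge is under discussion. Let $|\cdot|_\rho$ be the $L^2$ norm under the relevant reference measure. Assumption 1 gives
$$
|\mathbb E[vh]|\le\kappa|v|_\rho|h|_\rho,\qquad\|vh\|_2\le\sqrt\kappa\,|v|_\rho|h|_\rho,\qquad\|Y_1v\|_2\le\sqrt\kappa\,|v|_\rho \tag{7}
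$$
for functions $h(Y_j)$ and $v(W_j)$.

Define $A:\mathcal H\to\mathcal G$ by $\langle v,Ah\rangle=\mathbb E[vh]$. Since the bases are complete, $Ah=0$ is equivalent to $\mathbb E[h\mid W_j]=0$, and $A^\top v=0$ is equivalent to $\mathbb E[v\mid Y_j]=0$. By Assumption 2, $A$ is injective. By (7), replacing $A$ with its leading $K\times K$ block changes it by $O(\alpha_{K+1}+\beta_{K+1})$ in operator norm.

The weights tend to zero, so weak convergence in $\mathcal G_j$ implies convergence in $|\cdot|_\rho$. By (7), it then implies $L^2$ convergence of $\psi_v$. The set of admissible corrections with $\|v\|\le R$ is convex and weakly compact. Hence $V_R$ is attained at some $v^*$, and strict convexity of the squared $L^2$ norm makes $\psi_R$ unique.

Let $S,S'$ be diagonal with entries $s_i,s_i'$, and let $M$ be bounded. The rows and columns of $M$ have norm at most $\|M\|$, so Cauchy–Schwarz gives
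$$
\|SMS'\|_{\rm HS}^2=\sum_{i,l}s_i^2s_l'^2|M_{il}|^2\le\|M\|^2\Big(\sum_is_i^4\Big)^{1/2}\Big(\sum_ls_l'^4\Big)^{1/2}. \tag{8}
$$
Here HS denotes the Hilbert–Schmidt norm.

### A.2 Consistency of the pilot fits

**Lemma 1.** In probability, $\|\hat\phi_j-\phi_j\|\to0$, $\|A_j^\top\hat v_j\|\to0$ and $\|\psi_{\hat v}-\psi_R\|_2\to0$.

*Proof.* By (7), $\|\tilde A-A\|$ and $\|\mathbb P_m[\mathbf bY_1]-A\phi\|$ are $O_p(t)$, and $t\to0$. Compare the bridge objective at $\hat\phi$ with its value at the truncation of $\phi$. This gives $\|\hat\phi\|^2\le\|\phi\|^2+O_p(t)$ and $\|A(\hat\phi-\phi)\|=o_p(1)$. Pass to any subsequence on which the error terms vanish almost surely. Injectivity of $A$ gives $\hat\phi\to\phi$ weakly, and the norm bound makes the convergence strong.

Consider the first term of the correction objective. As a function of the arm means and the coefficients of the bridges and corrections, it is a polynomial with $O(K^4)$ terms. Its coefficients are sample means of variables bounded by $C(1+Y_1^2)$. It therefore differs from its expectation by $O_p(K^4/\sqrt m)$, uniformly on bounded sets. By (7) and consistency of $\hat\mu$ and $\hat\phi_j$, it equals $\mathbb E\psi_v^2+o_p(1)$ uniformly over the feasible $v$.

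At the truncation of $v^*$, the penalty is $O_p(t)$, so the objective is $V_R+o_p(1)$. Thus $\mathbb E\psi_{\hat v}^2\le V_R+o_p(1)$ and $\|A_j^\top\hat v_j\|=O_p(\sqrt t)$. Along subsequences as above, every weak limit of $\hat v$ is an admissible minimizer. This proves the last claim. ∎

### A.3 Second moments of determinants

Let $s=(s_i)$ be a nonnegative sequence with $\sum_is_i^4<\infty$. Write $s_I=\prod_{i\in I}s_i$, and for $x\ge0$ define
$$
\Psi(x)=\sum_{k\ge1}k!\,x^k\sum_{|I|=k}s_I^4=\int_0^\infty e^{-u}\Big\{\prod_i(1+uxs_i^4)-1\Big\}du .
$$
After finitely many factors are removed, the product is at most $e^{u/2}$. Hence $\Psi(x)<\infty$ for every $x$, and $\Psi(x)\to0$ as $x\to0$.

**Lemma 2.** Let $S$ be a finite diagonal matrix whose diagonal is a subfamily of $s$. Let $(x_i,x_i')$ be the points of a Poisson process of pairs of real vectors, with finite, compactly supported intensity $\Lambda$. Suppose that
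$$
\int|x'^\top Mx|^2\,d\Lambda\le\gamma\|SMS\|_{\rm HS}^2\quad\text{for every complex matrix }M. \tag{9}
$$
Put $U=\sum_ix_ix_i'^\top-\int xx'^\top d\Lambda$ and $D(G)=\det(I+GU)$. For every complex matrix $G$ and real vectors $a,b$,
$$
\mathbb E|D(G)-1|^2\le\Psi(\gamma\|G\|^2), \tag{10}
$$
$$
\mathbb E|D(G+ab^\top)-D(G)|^2\le\gamma\|Sa\|^2\|Sb\|^2\{1+\Psi(2\gamma\|G\|^2)\}. \tag{11}
$$

*Proof.* For invertible $C$, Sylvester's identity and the expansion in principal minors give
$$
\det\Big(C+\sum_ix_ix_i'^\top\Big)=\det C\,\sum_I\det[x_i'^\top C^{-1}x_l]_{i,l\in I}. \tag{12}
$$
Let $\bar U=\int xx'^\top d\Lambda$. The terms of the sum with $|I|=k$ have total expectation
$$
\frac1{k!}\int\det[x_i'^\top C^{-1}x_l]_{i,l\le k}\,d\Lambda^k=\operatorname{tr}\wedge^k(C^{-1}\bar U).
$$
Here $\wedge^kM$ is the matrix of $k\times k$ minors of $M$. The equality follows by expanding the determinant over permutations, since a cycle of length $c$ integrates to $\operatorname{tr}(C^{-1}\bar U)^c$. Summing over $k$, the left side of (12) has mean $\det(C+\bar U)$. By continuity this holds for every $C$. Applying it to the pairs $(Gx_i,x_i')$ gives
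$$
\mathbb E\det(C+GU)=\det C\quad\text{for every }C. \tag{13}
$$

We next use the Fock space identity (Last and Penrose, 2011, Theorem 1.1). For a square-integrable functional $F$ of a Poisson process,
$$
\mathbb E|F-\mathbb EF|^2=\sum_{k\ge1}\frac1{k!}\int|\mathbb E\,\nabla^kF|^2\,d\Lambda^k .
$$
In this formula, $\nabla^kF$ at $k$ points is the sum, over subsets $I$ of those points, of $(-1)^{k-|I|}$ times the value of $F$ with $I$ added to the process. The functional $D(G)$ is bounded by a polynomial in the number of points, so the identity applies. By (13), (12) and inclusion–exclusion,
$$
\mathbb ED(G)=1,\qquad\mathbb E\,\nabla^kD(G)=\det[x_i'^\top Gx_l]_{i,l\le k}.
$$

This determinant is bilinear in each pair $(x_i,x_i')$. Condition (9) bounds the integral of the squared modulus of a bilinear form by $\gamma$ times the sum of its squared moduli at pairs of columns of $S$. Apply this to the $k$ pairs in turn. Each minor of $SGS$ appears $(k!)^2$ times, so
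$$
\mathbb E|D(G)-1|^2\le\sum_{k\ge1}k!\,\gamma^k\|\wedge^k(SGS)\|_{\rm HS}^2 .
$$
We have $\wedge^k(SGS)=(\wedge^kS)(\wedge^kG)(\wedge^kS)$ and $\|\wedge^kG\|\le\|G\|^k$. By (8),
$$
\|\wedge^k(SGS)\|_{\rm HS}^2\le\|G\|^{2k}\sum_{|I|=k}s_I^4 . \tag{14}
$$
This proves (10).

The same argument bounds the left side of (11) by
$$
\sum_{k\ge1}k!\,\gamma^k\big\|\wedge^k\{SGS+(Sa)(Sb)^\top\}-\wedge^k(SGS)\big\|_{\rm HS}^2 .
$$
By cofactor expansion, the difference equals $L_{Sa}\{\wedge^{k-1}(SGS)\}L_{Sb}^\top$. Here $L_c$ is exterior multiplication by the vector $c$, which has norm at most $\|c\|$. Now use (14) with $k-1$, together with $k!\le2^{k-1}(k-1)!$. ∎

### A.4 Proof of Proposition 1

The caps on $N_1$ and $N_2$ bind with probability tending to zero. We may therefore treat $I_1$ and $I_2$ as independent Poisson samples.

*Step 1: resolvents.* Let $A_n$ be the leading $n^2\times n^2$ block of $A$. Decreasing sequences that satisfy (1) are $o(k^{-1/4})$, so $\|A_n-A\|=o(\lambda)$. On $\mathcal H\oplus\mathcal G$ define
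$$
\mathbf A_n=\begin{pmatrix}0&-A_n^\top\\A_n&0\end{pmatrix},\qquad
\hat{\mathbf A}=\begin{pmatrix}0&-\hat A_2^\top\\\hat A_1&0\end{pmatrix},
$$
$$
G=(\lambda I+\mathbf A_n)^{-1},\qquad\hat G=(\lambda I+\hat{\mathbf A})^{-1}.
$$
Put $\mathbf z=(\hat z,0)$ and $\mathbf y=(0,\hat y)$. Block elimination gives $\hat\Delta=\mathbf z^\top\hat G\mathbf y$. Because $\mathbf A_n$ is skew-symmetric, $\|G\|\le1/\operatorname{Re}\lambda$, also for complex $\lambda$ with positive real part.

Let $\mathbf A$ be the analogue of $\mathbf A_n$ built from $A$. Let $\Pi$ be the orthogonal projection onto its kernel, which is $\{0\}\oplus\ker A^\top$ since $A$ is injective. By the spectral theorem, $\lambda(\lambda I+\mathbf A)^{-1}\to\Pi$ strongly as $\lambda\downarrow0$. The resolvent identity and $\|A_n-A\|=o(\lambda)$ then give $\lambda G\to\Pi$ strongly.

Let $S=\operatorname{diag}(\alpha,\beta)$ and $S_1=\operatorname{diag}(\alpha,0)$, so that $\Pi S_1=0$. Then
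$$
\|S(\lambda G^\top-\Pi)\|\to0,\qquad\lambda\|SG^\top S_1\|_{\rm HS}\to0,\qquad\lambda\|SGS\|_{\rm HS}=O(1). \tag{15}
$$
The first statement holds because $S$ is compact. For the second, each matrix entry tends to zero, and (8) bounds the tails uniformly. The third is (8).

*Step 2: the noise in the two vectors.* Condition on the pilot sample and on $\zeta$. Put $h=\phi-\hat\phi$ and $\mathbf v=(0,\hat v)$. By (2) and (4),
$$
\mathbb E\mathbf z=\mathbf A_n^\top\mathbf v,\qquad\|\mathbb E\mathbf y-\mathbf A_n(h,0)\|=o(\lambda)\|h\|,\qquad\Delta=\mathbf v^\top\mathbb E\mathbf y .
$$
Since $G\mathbf A_n=\mathbf A_nG=I-\lambda G$, Lemma 1 gives $\|G\,\mathbb E\mathbf y\|=O(\|h\|)=o_p(1)$.

Also $G^\top\mathbb E\mathbf z=(I-\lambda G^\top)\mathbf v$. If a bounded sequence $v_n$ has $A^\top v_n\to0$, its component orthogonal to $\ker A^\top$ tends to zero weakly. Lemma 1, compactness of $S$ and (15) therefore give $\|SG^\top\mathbb E\mathbf z\|=o_p(1)$.

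The vectors $\mathbf z$ and $\mathbf y$ are independent. By (7) and $1/N\le\lambda^2$, their covariance matrices are at most $C\lambda^2S_1^2$ and $C\lambda^2S^2$, where $C=O_p(1)$. With (15), this yields
$$
\mathbb E\|SG^\top\mathbf z\|^2=o_p(1),\qquad\mathbb E\|SG\mathbf y\|^2=O_p(1). \tag{16}
$$
It follows that
$$
\mathbb E[\mathbf z^\top G\mathbf y]-\Delta=-\lambda\,\mathbf v^\top G\,\mathbb E\mathbf y=o_p(\lambda),
$$
$$
\operatorname{Var}(\mathbf z^\top G\mathbf y)\le C\lambda^2\big\{\mathbb E\|SG^\top\mathbf z\|^2+\|SG\,\mathbb E\mathbf y\|^2\big\}=o_p(\lambda^2).
$$
Hence $\mathbf z^\top G\mathbf y=\Delta+o_p(n^{-1/2})$.

*Step 3: the noise in the matrix.* Restrict all operators to the retained coordinates. The matrix $U=\hat{\mathbf A}-\mathbf A_n$ has the form required by Lemma 2. An observation in $I_1$ contributes $x=(0,\mathbf b)/N$ and $x'=(\mathbf p,0)$. An observation in $I_2$ contributes $x=(-\mathbf p,0)/N$ and $x'=(0,\mathbf b)$. Assumption 1 and orthonormality of the bases give (9) with $\gamma=\kappa/N$.

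Put $a=G\mathbf y$ and $b=G^\top\mathbf z$, which are independent of $U$. We have $\hat G-G=-GU(I+GU)^{-1}G$, so the matrix determinant lemma gives
$$
D(G)\,\mathbf z^\top(\hat G-G)\mathbf y=D(G)-D(G+ab^\top).
$$
Since $\gamma\|G\|^2\le\kappa$, (11) and (16) show that the right side is $o_p(n^{-1/2})$. It remains to prove that $1/D(G)=O_p(1)$.

*Step 4: the determinant is not small.* For complex $u$ with $\operatorname{Re}u>0$, let $D_n(u)$ be $D(G)$ evaluated at $\lambda=u/\sqrt N$. This is a random holomorphic function, independent of $\zeta$. By (10),
$$
\mathbb E|D_n(u)-1|^2\le\Psi\{\kappa/(\operatorname{Re}u)^2\}. \tag{17}
$$
The mean-value inequality then bounds $\mathbb E\sup|D_n|^2$ on each compact set, uniformly in $n$. By Montel's theorem, the $D_n$ are tight for locally uniform convergence.

Let $D_\infty$ be a limit in distribution along a subsequence. By Fatou's lemma it satisfies (17). Letting $u\to\infty$ along the real line shows that $D_\infty$ is almost surely not identically zero. Its zeros are therefore countable, so $D_\infty(\zeta)\ne0$ almost surely for an independent uniform $\zeta$. Thus no subsequential limit of the tight sequence $D_n(\zeta)$ has an atom at zero. This proves $1/D_n(\zeta)=O_p(1)$. ∎

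### A.5 Proof of Theorem 1

Given the pilot sample, the $\hat m_i$ are independent and identically distributed. Their mean is $\tau+\sum_j\Delta_j$, because $\pi$ is known and (2) holds. Lemma 1 and (7) give $\|\hat m-\tau-\psi_R\|_2=o_p(1)$. By Chebyshev's inequality, their average is
$$
\tau+\sum_j\Delta_j+\frac1{n-m}\sum_{i\notin\text{pilot}}\psi_R(O_i)+o_p(n^{-1/2}).
$$
Proposition 1 and $m/n\to0$ give the stated expansion. Markov's inequality shows that the sample mean of $\{\hat m_i-\tau-\psi_R(O_i)\}^2$ is $o_p(1)$. Hence $\hat V\to_pV_R$. ∎

## B Proofs for Unattainable Gains

Call $\vartheta\in\Theta$ *simple* if, for some integers $L$ and $k_0$, it has three properties:

1. The functions $w$ and $f_k$ depend only on the *cell* $(\xi_1,\dots,\xi_L)$.
2. The functions $f(\cdot\mid\xi)$, $\phi$ and $g$ lie in the span of $p_0,\dots,p_{k_0}$.
3. The $2^L$ densities $f(\cdot\mid\text{cell})$ are linearly independent.

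Simple points are dense, even if $L$ is required to exceed a given number. To see this, approximate by locally constant functions and truncate the series. Then add to each cell's density a small multiple of its own unused basis function. At a simple point, every function of the cell equals $Th$ for some $h$ in the span of $p_0,\dots,p_{k_0}$.

### B.1 Generic properties

**Lemma 3.** The following hold on a residual subset of $\Theta$.

(i) The range of $T$ on $L^2([0,1]^d)$ is uniformly dense in $C(\Xi)$.

(ii) If $h,h'\in L^2$ and $e\,Th=Th'$, then $h$ is constant. In particular, $T$ is injective.

(iii) The function $r$ is injective.

*Proof.* (i) Fix the indicator of a cylinder set and an integer $k$. The parameters at which some $Th$ is within uniform distance less than $1/k$ of that indicator form an open set. It contains all simple points with large enough $L$, so it is dense. Intersect these countably many sets.

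(ii) For $k,l\ge1$, consider the parameters at which $e\,Th=Th'$ has a solution in the unit ball of $L^2\times L^2$ with $|\int hp_l|\ge1/k$. This set is closed, by weak compactness of the ball. We show that its complement is dense.

Start at a simple point. Add $\sum_{i\ge1}\epsilon_i\xi_{L+i}p_i(y)$ to $f$, with all $\epsilon_i>0$ and $\sum_iM_i\epsilon_i$ small. Perturb $g$ so that its cosine coefficients $g_1,g_2,g_3$ are nonzero. Within a cell, $Th'$ is affine in the new signs. The coefficient of $\xi_{L+i}\xi_{L+i'}$ in $e\,Th$ must therefore vanish, which gives
$$
g_ih_{i'}+g_{i'}h_i=0\quad\text{for all distinct }i,i'\ge1 .
$$
The three equations with indices in $\{1,2,3\}$ force $h_1=h_2=h_3=0$. Taking $i'=1$ then forces $h_i=0$ for all $i\ge1$.

For injectivity, $Th=0$ implies that $h$ is constant by taking $h'=0$. Hence $h=0$.

(iii) Injectivity is a countable intersection of open conditions, namely that $r$ separates points of $\Xi$ at distance at least $1/k$. For density, start at a simple point with $\int\phi p_l\ne0$ for some $l\ge1$. Add $\epsilon\,(\sum_i3^{-i}\xi_i)\,p_l(y)$ to $f$. The new $r$ is a finitely valued function plus a small multiple of an injective one, so it is injective. ∎

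### B.2 Proof of Theorem 2, parts (a) and (b)

Assumption 1 holds throughout $\Theta$, and so does (2). Now take a parameter satisfying Lemma 3. If $\mathbb E[h(Y_j)\mid W_j]=0$, then $0=\mathbb E[h(Y_j)h(Y_{j'})]=\mathbb E(Th)^2$ for another auxiliary index $j'$. Hence $h=0$, which gives Assumption 2. By (iii), conditioning on $\eta$ is the same as conditioning on $\xi$. By (i), a square-integrable function of $\eta$ with conditional mean zero given $Y_j$ is zero. This proves (a).

For any $\vartheta\in\Theta$, let $v_j^\circ=Z-g(Y_{j'})$ and $H=\sum_ju_jv_j^\circ$. Conditional independence gives
$$
\mathbb E[\psi_{\rm b}H]=(J-1)\,\mathbb E\,c(\xi)>0,\qquad c=\frac{e(1-e)\,r(1-r)}{\pi(1-\pi)} .
$$
A small negative multiple of $v^\circ$ therefore reduces the variance, so $V_R<V_{\rm b}$. The best multiple is $-\mathbb E[\psi_{\rm b}H]/\mathbb EH^2$. Let $R(\vartheta)$ be the norm of the resulting correction. Both this norm and the resulting variance are continuous in $\vartheta$.

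Suppose $J=3$ and Lemma 3 applies. Write an admissible $v_2$ as $h'(Y_3)+Zh(Y_3)$. By (i), $Th'+e\,Th=0$. By (ii), $h$ is constant and $h'=-hg$. Thus $v_2$ is a multiple of $v_2^\circ$, and likewise for $v_3$. By symmetry and convexity, equal multiples are optimal. This proves (b).

Finally, let $\vartheta^\circ$ have $w=f=1$, $\phi=1/2$ and $g=\pi$. There $H$ is proportional to $\psi_{\rm b}$, so the corrected variance is zero, whereas $V_{\rm b}>0$. Continuity gives the last assertion of the theorem, with $R_0=R(\vartheta^\circ)+1$.

### B.3 Proof of Theorem 2, part (c)

Fix a loss $\ell$, a number $\epsilon>0$ and an integer $n_0$. Let $\mathcal F$ be the set of parameters at which
$$
\mathbb E\,\ell\{\sqrt n(\hat\tau_n-\tau)\}\le\mathbb E\,\ell(V_{\rm b}^{1/2}X)-\epsilon\quad\text{for all }n\ge n_0 .
$$
Both sides are continuous in $\vartheta$, so $\mathcal F$ is closed. The losses are separable in the supremum norm. It therefore suffices to show that $\mathcal F$ has empty interior. Suppose instead that it contains a neighborhood of a simple point. Below, unmarked quantities refer to that point.

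*Step 1: a local family.* Since $Z$ and $Y_1$ are binary, there are functions $s_0,s_1,s_2$ of the cell such that
$$
\psi_{\rm b}=s_0+s_1(Y_1-r)+s_2(Z-e)+c\,U_0U_1,
$$
where
$$
U_0=\frac{Z-e}{e(1-e)},\qquad U_1=\frac{Y_1-r}{r(1-r)} .
$$
Choose $\dot\phi$ and $\dot g$ in the span of $p_0,\dots,p_{k_0}$ with $T\dot\phi=s_1r(1-r)$ and $T\dot g=s_2e(1-e)$.

Take a finite set of indices above $k_0$, and identify vectors on it with linear combinations of the corresponding $p_k$. On this set let $h$ and $q$ be vectors, and let $\Sigma=\sum_it_it_i^\top$ be positive semidefinite. Put $\omega=q^\top\Sigma h$ and $t_\xi=\sqrt c\,\sum_i\xi_{L+i}t_i$. With $\varepsilon=n^{-1/2}$, define a perturbed parameter by
$$
w(1+\varepsilon\omega s_0),\qquad f+\sqrt\varepsilon\,t_\xi,\qquad\phi+\varepsilon\omega\dot\phi+h,\qquad g+\varepsilon\omega\dot g+q+O(\varepsilon^2). \tag{18}
$$
The first entry is a density because $\mathbb E\psi_{\rm b}=0$. The last term is the constant that restores $P(Z=1)=\pi$. It is $O(\varepsilon^2)$ because $\mathbb E[Z\psi_{\rm b}]=0$.

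At the simple point, $Th=Tq=0$. So (18) changes $r$ and $e$ by
$$
\varepsilon\omega s_1r(1-r)+\sqrt\varepsilon\,h^\top t_\xi
\qquad\text{and}\qquad
\varepsilon\omega s_2e(1-e)+\sqrt\varepsilon\,q^\top t_\xi+O(\varepsilon^2).
$$

Allow the estimator to observe each unit's cell, which can only lower the best risk. Multiply the conditional densities and average over the new signs. Odd powers of $\sqrt\varepsilon$ vanish. The likelihood ratio of one observation is then $1+\varepsilon\mathcal S+O(\varepsilon^2)$, uniformly in the observation, where
$$
\mathcal S=\omega\psi_{\rm b}+c\sum_{j\ge2}\frac{U_1\,(\Sigma h)(Y_j)+U_0\,(\Sigma q)(Y_j)}{f(Y_j\mid\xi)}+c\sum_{2\le j<j'}\frac{\Sigma(Y_j,Y_{j'})}{f(Y_j\mid\xi)f(Y_{j'}\mid\xi)} \tag{19}
$$
and $\Sigma(y,y')=\sum_{k,k'}\Sigma_{kk'}p_k(y)p_{k'}(y')$. The two sums integrate to zero over the auxiliary measurements. Hence $\tau$ changes by $\varepsilon\omega V_{\rm b}+O(\varepsilon^2)$.

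*Step 2: hiding the additional terms.* Assume $\sum_k\alpha_k^4=\infty$. In the other case, exchange $(h,\alpha)$ with $(q,\beta)$, which leaves the form of (19) unchanged.

Let $\omega$ range over a fixed finite set, and put $l=k_0+1$. Choose a finite set $I$ of indices above $l$, and define $\delta$ by $\delta^{-16}=\sum_{k\in I}\alpha_k^4$. We can make $\delta$ as small as we wish. For signs $\sigma\in\{-1,1\}^I$ and $k\in I$, set
$$
\Sigma_{ll}=1,\qquad\Sigma_{lk}=\Sigma_{kl}=\delta^6\sigma_k\alpha_k,\qquad\Sigma_{kk}=\delta^{-4}\alpha_k^{-2},
$$
$$
h_k=\delta^9\sigma_k\alpha_k^3,\qquad q_l=\omega\delta .
$$
All other entries are zero. The Schur complement of the $I\times I$ block of $\Sigma$ is $1-\delta^{16}\sum_I\alpha_k^4=0$, so $\Sigma$ is positive semidefinite. Direct calculation gives
$$
(\Sigma h)_l=\delta^{-1},\quad(\Sigma h)_k=\delta^5\sigma_k\alpha_k,\quad(\Sigma q)_l=\omega\delta,\quad(\Sigma q)_k=\omega\delta^7\sigma_k\alpha_k .
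$$
In particular, $q^\top\Sigma h=\omega$, as required.

The class norms of $h$ and $q$ are $\delta$ and $|\omega|\delta/\beta_l$. For small fixed $\delta$ and all large $n$, the parameters (18) therefore lie in any prescribed neighborhood of the simple point.

Substituting in (19),
$$
\mathcal S_{\omega,\sigma}=\omega\psi_{\rm b}+\mathcal S^*+\mathcal R_\omega+\delta^5\sum_{k\in I}\sigma_k\alpha_k\,\mathcal L_\omega p_k . \tag{20}
$$
Here $\mathcal S^*$ does not depend on $(\omega,\sigma)$. The term $\mathcal R_\omega$ does not depend on $\sigma$ and has $L^2$ norm $O(\delta)$. The map $\mathcal L_\omega$ is linear between the two $L^2$ spaces. Its norm is bounded uniformly in $I$ for $\delta\le1$, because $f$ is bounded above and away from zero.

Let $\Gamma$ be the Gram matrix of the functions $\delta^5\alpha_k\mathcal L_\omega p_k$, $k\in I$. By (8),
$$
\|\Gamma\|_{\rm HS}^2\le\delta^{20}\|\mathcal L_\omega\|^4\sum_I\alpha_k^4=O(\delta^4). \tag{21}
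$$

*Step 3: the limit experiment.* Fix $\delta$ and let $n\to\infty$. The finitely many $n$-sample likelihood ratios converge jointly in distribution to
$$
\exp\{\mathbb G(\mathcal S_{\omega,\sigma})-\|\mathcal S_{\omega,\sigma}\|_2^2/2\},
$$
where $\mathbb G$ is an isonormal Gaussian process. These are the likelihood ratios of the Gaussian experiment with drift $\mathcal S_{\omega,\sigma}$.

Give $\omega$ any prior on its finite set, and let $\sigma$ be independent and uniform. The Bayes risk for estimating $\omega V_{\rm b}$ is the expectation of a nonnegative continuous function of the likelihood ratios. Its limit inferior is therefore at least the Bayes risk in the Gaussian experiment. The $O(\varepsilon^2)$ term in $\tau$ is immaterial, since $\ell$ is uniformly continuous.

In the Gaussian experiment, fix $\omega$. Compare the mixture over $\sigma$ with the law whose drift omits the last term of (20). One plus their $\chi^2$ divergence is
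$$
\mathbb E\exp(\sigma^\top\Gamma\sigma')\le\mathbb E\exp(\|\Gamma\sigma\|^2/2)\le\det(I-\Gamma^2)^{-1/2},
$$
where $\sigma'$ is an independent copy of $\sigma$. The first inequality uses $\cosh x\le e^{x^2/2}$. The second uses it again, after writing the exponential as a Gaussian moment generating function. By (21), the bound tends to one as $\delta\to0$.

Dropping $\mathcal R_\omega$ changes the law by $O(\delta)$ in total variation. Given $\omega$, the data are thus within $o(1)$ in total variation of the Gaussian experiment with drift $\omega\psi_{\rm b}+\mathcal S^*$. Since $\mathcal S^*$ is known, that experiment is equivalent to one observation from $N(\omega V_{\rm b},V_{\rm b})$.

*Step 4: conclusion.* In the normal location model, the supremum of the Bayes risks over finitely supported priors is the minimax risk $\mathbb E\,\ell(V_{\rm b}^{1/2}X)$. Choose a prior whose Bayes risk is within $\epsilon/4$ of this value. Shrink the neighborhood so that $\mathbb E\,\ell(V_{\rm b}^{1/2}X)$ varies on it by less than $\epsilon/4$. Then choose $\delta$ so small that (18) eventually lies in the neighborhood and the approximation in Step 3 costs less than $\epsilon/4$.

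For large $n$, the average risk of $\hat\tau_n$ over the parameters (18) exceeds the bound that defines $\mathcal F$. These parameters all belong to $\mathcal F$, which is a contradiction. ∎

### B.4 Proof of Corollary 1

Theorem 1 gives sufficiency. If (1) fails, fix any estimator. The residual set in Theorem 2 meets the open set on which $R(\vartheta)\le R_0$. A parameter in the intersection defines a law in $\mathcal P_R$ with $V_{\rm eff}<V_{\rm b}$. Part (c), with $\ell(x)=\min(x^2,1)$, excludes convergence to $N(0,V_{\rm eff})$ at that law. For Sobolev classes, $\sum_k(k+1)^{-4s/d}$ is finite exactly when $s>d/4$. ∎
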